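\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\hfill$\blacksquare$\par}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Secure (Multiple) Key-Cast over Networks:\\ A Short Proof via Lines in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider noiseless acyclic networks in which a source must give each of several terminal sets its own key, while an eavesdropper observes up to $\ell$ non-source nodes. Sayyari and Langberg showed that key rate $d-\ell$ is achievable with perfect secrecy when every node is $d$-vertex connected from the source and $d>\ell$. We give a short, self-contained proof. Each node is assigned a line in the plane and learns a random polynomial along that line. Adding a multiple of the equations of the observed lines shifts a key at will and leaves the eavesdropper's view unchanged. The only tool is interpolation in one variable. We then recover the multi-source version of the theorem. Finally, suppose that only the terminals are guaranteed to be $d$-vertex connected from a single source, and that each $d$-vertex connected node has at most $z\le d-\ell$ partially-connected parents. We obtain rate $d-\ell-z+z/d$, which is at least the rate of Sayyari and Langberg whenever a partially-connected node is present.
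\end{abstract}

\section{Introduction}
Users who wish to encrypt or authenticate their traffic first need a common secret key. When the key travels over a network, the relays that carry it may be the very parties from whom it must be hidden. The \emph{secure multiple key-cast} problem \cite{LE} models this situation for several groups of terminals at once: each group must decode a key about which small coalitions of other nodes learn nothing.

The main theorem of Sayyari and Langberg \cite[Theorem~1]{SL} states that rate $d-\ell$ is achievable against $\ell<d$ eavesdropping nodes if all nodes are $d$-vertex connected from the source. This note proves it by the argument usually given for Shamir's secret sharing \cite{Sh}, with the points of a line replaced by lines of a plane. Two of our lines always meet, so a parent always knows one value of its child's share. On the other hand, $\ell$ lines are cut out by a single equation of degree $\ell$, which leaves $d-\ell$ degrees of freedom on any further line.

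Section~\ref{sec:model} fixes the model. Section~\ref{sec:lemmas} proves the two facts just mentioned, and Section~\ref{sec:full} deduces the theorem and its multi-source version. Section~\ref{sec:partial}, which is not needed for the main theorem, replaces the case analysis of \cite[Theorem~2]{SL} for partially-connected nodes by a shorter argument and improves the rate under the same structural condition.

\subsection{Relation to prior works}

\paragraph{Key-cast and regenerating codes}
Shares of the form $\boldsymbol{M}\boldsymbol{v}$, with $\boldsymbol{M}$ a random symmetric matrix, go back to Blom \cite{Bl}. Rebuilding such a share from one symbol of each of $d$ others is the repair rule of the product-matrix codes of Rashmi, Shah and Kumar \cite{RSK}. Shah, Rashmi and Ramchandran \cite{SRR} used this rule to spread shares through a network. Langberg and Effros \cite{LE} applied it to multiple key-cast with $\ell=1$, Sayyari and Langberg \cite{SL} treated general $\ell$, and their sequel \cite{SL2} builds on the same protocol to handle active adversaries. Our encoding is this known one in different coordinates (Remark~\ref{rem:pm}). What we change is the choice of key and the proof of secrecy, which is where the work lies.

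In \cite[Lemmas~3.1 and~3.2]{SL}, secrecy is proved by finding the conditional law of a symmetric matrix, changing basis, and using the invertibility of a block of an inverse Vandermonde matrix. The related proof for secure storage in \cite{SRK} combines a data-reconstruction step, a count of dependencies among the observed symbols, and an entropy calculation. Lemma~\ref{lem:mask} below needs none of these steps.

\paragraph{Secret sharing by polynomials}
Adding a polynomial that vanishes on the adversary's view is a standard way to prove secrecy, and storing several secrets as values at reserved points is the packing method of Franklin and Yung \cite{FY}. For secrecy of shares derived from symmetric polynomials or matrices, see \cite{BD,CDM}. In that setting the added term must itself be symmetric, and a rank-one term hides one symbol. In the plane there is no symmetry to preserve, and one univariate multiplier hides all $d-\ell$ symbols. Products of line equations are a classical device of interpolation theory \cite{CY}. Tassa and Dyn \cite{TD} used lines in general position for hierarchical secret sharing. Restrictions of polynomials to lines or hyperplanes also appear in cooperative regenerating codes \cite{WZ} and in coded caching \cite{Tu}.

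\section{System Model}\label{sec:model}

\paragraph{Notation}
We use the model of \cite{SL}. An instance consists of a finite directed acyclic graph $(\mathcal V,\mathcal E)$, possibly with parallel edges, a set $\mathcal S$ of sources, disjoint terminal sets $\mathcal T_1,\dots,\mathcal T_m$, and a family $\mathcal B$ of node sets that may be observed. No edge enters a source or leaves a terminal. Throughout, $0\le\ell<d$ are integers. Except in Corollary~\ref{cor:multi}, there is one source $s$, and
\[
\mathcal B=\{\beta\subseteq\mathcal V\setminus\{s\}:|\beta|\le\ell\}.
\]

\paragraph{Key-Codes}
For a source $v$, let $X_v$ be its unlimited private randomness. For any other node $v$, let $X_v$ be the data on its incoming edges. In a code of blocklength $n$, each edge leaving $v$ carries $n$ symbols of $\F_q$ computed from $X_v$. We write $X_\beta=(X_v)_{v\in\beta}$.

\paragraph{Secure (Multiple) Key-Cast}
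A code securely delivers keys $K_1,\dots,K_m$ if, for every $i$,
\begin{itemize}
\item $K_i$ is a function of $X_t$ for each $t\in\mathcal T_i$, and
\item $K_i$ is independent of $X_\beta$ for each $\beta\in\mathcal B$ disjoint from $\mathcal T_i$.
\end{itemize}

\begin{definition}[Key-Rate]
The rate of such a code is $\min_i H(K_i)/n$, with entropy taken to base $q$.
\end{definition}

A block of $n$ symbols is one element of $\F=\F_{q^n}$. Hence, for any $q$, we may work over an extension $\F$ as large as we like and measure rates in symbols of $\F$.

\begin{definition}[$d$-Vertex Connected]
A node $v\ne s$ is $d$-vertex connected from $s$ if there are $d$ distinct directed paths from $s$ to $v$, no two sharing an internal node. As in the proofs of \cite{SL}, each edge from $s$ to $v$ counts as one path.
\end{definition}

Each non-source node $v$ gets a public \emph{label} $a_v\in\F$. The terminals of one set share a label, and labels are otherwise distinct.

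\begin{definition}[Lines and Shares]
For $a\in\F$, let $L_a\subseteq\F^2$ be the line $y-ax+a^2=0$. Its points are
\[
p(a,\tau)=(a+\tau,\;a\tau),\qquad \tau\in\F.
\]
Let $\Pi_d$ be the space of polynomials in $\F[x,y]$ of total degree less than $d$. The \emph{share} of $f\in\Pi_d$ with label $a$ is its restriction to $L_a$, that is, the polynomial
\[
f_a(\tau)=f(a+\tau,\;a\tau).
\]
\end{definition}

\section{Preliminary Lemmas}\label{sec:lemmas}
We use one standard fact: values prescribed at $k$ distinct elements of $\F$ are taken by exactly one univariate polynomial of degree less than $k$.

\begin{lemma}\label{lem:cross}
For $f\in\Pi_d$ and $a,b\in\F$, the share $f_a$ has degree less than $d$, and $f_a(b)=f_b(a)$.
\end{lemma}

\begin{proof}
Both coordinates of $p(a,\tau)$ have degree at most one in $\tau$, and $p(a,b)=p(b,a)$.
\end{proof}

\begin{lemma}\label{lem:mask}
Let $f$ be uniform in $\Pi_d$. Let $a\in\F$ and $B,C\subseteq\F$, where $|B|\le\ell$, $|C|=d-\ell$, and $B$ is disjoint from $C\cup\{a\}$. Then $K=(f_a(c))_{c\in C}$ is uniform in $\F^C$ and independent of $(f_b)_{b\in B}$.
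\end{lemma}

\begin{proof}
The polynomial
\[
Q(x,y)=\prod_{b\in B}(y-bx+b^2)
\]
has degree at most $\ell$ and restricts to zero on $L_b$ for each $b\in B$. At the point $p(a,c)$, $c\in C$, its value is $\prod_{b\in B}(a-b)(c-b)\ne0$. These $d-\ell$ points have distinct $x$-coordinates. So, for any $\delta\in\F^C$, there is a polynomial $g(x)$ of degree less than $d-\ell$ such that $Qg$ takes the value $\delta_c$ at each $p(a,c)$.

The map $f\mapsto f+Qg$ permutes $\Pi_d$, fixes $(f_b)_{b\in B}$, and adds $\delta$ to $K$. Thus, given $(f_b)_{b\in B}$, all values of $K$ are equally likely.
\end{proof}

\section{$d$-vertex connected networks}\label{sec:full}
We first recall, with the example of \cite[Lemma~4.1]{SL}, why $d-\ell$ is the right target. We then prove achievability.

\begin{lemma}[Converse \cite{SL}]\label{lem:conv}
There is an instance in which every non-source node is $d$-vertex connected from $s$ and no key rate above $d-\ell$ is achievable.
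\end{lemma}

\begin{proof}
Take $d$ relays, each with $d$ parallel edges from $s$ and one edge to a single terminal $t$. A set $\beta$ of $\ell$ relays knows the data on all but $d-\ell$ edges into $t$. Hence
$H(K_1)=H(K_1\mid X_\beta)\le H(X_t\mid X_\beta)\le n(d-\ell)$.
\end{proof}

\begin{theorem}[Single-source achievability \cite{SL}]\label{thm:main}
If every non-source node is $d$-vertex connected from $s$, then key rate $d-\ell$ is achievable against any $\ell$ non-source nodes, for any number of terminal sets.
\end{theorem}

\begin{proof}
Take $|\F|\ge|\mathcal V|+d$, and fix a set $C\subseteq\F$ of $d-\ell$ elements that are not labels. The source draws $f$ uniformly from $\Pi_d$. If $\mathcal T_i$ has label $a$, its key is
\[
K_i=(f_a(c))_{c\in C}.
\]

\subsection*{Encoding:}
For each $v\ne s$, select the last edges of $d$ internally disjoint paths from $s$ to $v$. The other edges into $v$ stay idle. The selected edges that do not leave $s$ come from distinct non-terminal nodes, which have distinct labels. For such an edge $e=(u,v)$ put $\tau_e=a_u$. For the selected edges from $s$, choose $\tau_e$ so that all $d$ values at $v$ are distinct. Each selected edge $e$ into $v$ carries the symbol $f_{a_v}(\tau_e)$.

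\subsection*{Decoding:}
By induction in topological order, these symbols can be sent and each $v$ learns $f_{a_v}$. Indeed, the source knows $f$, and any other parent $u$ knows $f_{a_u}(a_v)=f_{a_v}(a_u)$ by Lemma~\ref{lem:cross}. Node $v$ then interpolates $f_{a_v}$ from its $d$ values. In particular, each terminal obtains its key.

\subsection*{Key-Rate and Security Proof:}
Let $\beta\in\mathcal B$ be disjoint from $\mathcal T_i$, and let $B$ be the set of labels of its nodes. Then $|B|\le\ell$, the set $B$ avoids $C$ and the label of $\mathcal T_i$, and $X_\beta$ is a function of $(f_b)_{b\in B}$. By Lemma~\ref{lem:mask}, $K_i$ is uniform in $\F^{d-\ell}$ and independent of $X_\beta$. Each edge carries at most one symbol, so the rate is $d-\ell$.
\end{proof}

\begin{remark}\label{rem:pm}
The polynomial $f(u+\tau,u\tau)$ is symmetric in $u$ and $\tau$, of degree less than $d$ in each. If $\boldsymbol{M}$ is its coefficient matrix, then $f_a$ has coefficient vector $\boldsymbol{M}(1,a,\dots,a^{d-1})^T$, the product-matrix share used in \cite{SL}. There the key consists of $d-\ell$ coefficients of the share, whereas here it consists of $d-\ell$ values.
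\end{remark}

The multi-source result follows by the combining step of \cite[Corollary~1]{SL}.

\begin{corollary}[Multiple-source achievability \cite{SL}]\label{cor:multi}
Suppose that there are $\sigma$ sources and that every non-source node is $d$-vertex connected from each of them. If the eavesdropper observes at most $\ell$ non-source nodes and at most $\kappa<\sigma$ sources, then key rate $(d-\ell)(\sigma-\kappa)/\sigma$ is achievable.
\end{corollary}

\begin{proof}
No path passes through a second source, so the sources can run the code of Theorem~\ref{thm:main} independently, using $\sigma$ symbols per edge in total. A terminal set obtains keys $K^{(1)},\dots,K^{(\sigma)}$. For fixed distinct $\gamma_1,\dots,\gamma_\sigma\in\F$, it outputs
\[
\Big(\sum_{j=1}^{\sigma}\gamma_j^{\,k}K^{(j)}\Big)_{0\le k<\sigma-\kappa}.
\]
Consider an eavesdropper who observes no terminal of this set. Condition on its view and on the randomness of $\kappa$ sources that include the observed ones. The keys of the other $\sigma-\kappa$ runs remain jointly uniform, by the proof of Theorem~\ref{thm:main} and the independence of the runs. The output is their image under the invertible Vandermonde matrix of the corresponding $\gamma_j$, plus a constant. It is therefore uniform as well.
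\end{proof}

\section{Multiple Key-Cast in Networks with partially-connected Nodes}\label{sec:partial}
We return to one source. Call a non-source node \emph{full} if it is $d$-vertex connected from $s$, and \emph{partially-connected}, or \emph{partial}, otherwise.

We keep an idea from \cite[Theorem~2]{SL}: add two keys, one that bypasses the partial nodes and one that may be exposed to them. To move the second key through the partial nodes, we use the determinant argument of Koetter and M\'edard \cite{KM}, which treats all these nodes alike.

\begin{theorem}[Partially-connected single-source setting]\label{thm:partial}
Suppose that all terminals are full and that each full node has at most $z$ partial parents, where $0\le z\le d-\ell$. Then key rate
\[
d-\ell-z+\frac zd
\]
is achievable against any $\ell$ non-source nodes.
\end{theorem}

We first show how to deliver shares to the full nodes.

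\begin{claim}\label{cl:relay}
Let $|\F|>d|\mathcal V|+|\mathcal E|$, and let the source hold $f\in\Pi_d$. There is a code in which the data received by each full node $v$ determine $f_{a_v}$ and are determined by it. The code sends one symbol on each edge into a full node and $d$ symbols on each edge into a partial node.
\end{claim}

\begin{proof}
Assign distinct non-labels $b_e\in\F$ to the edges $e$ leaving $s$. Given public coefficients $\lambda=(\lambda_e)_{e\in\mathcal E}$, define in topological order, for each edge $e$ with tail $u$, the polynomial
\[
h_e=\begin{cases}
f_{b_e}, & u=s,\\
f_{a_u}, & u\text{ full},\\
\sum_{e'\text{ into }u}\lambda_{e'}h_{e'}, & u\text{ partial}.
\end{cases}
\]
An edge $e$ into a partial node carries the $d$ coefficients of $h_e$. An edge $e$ into a full node $v$ carries $h_e(a_v)$.

Unwinding the recursion gives $h_e=\sum_b\mu_{e,b}(\lambda)f_b$. The polynomials $\mu_{e,b}$ do not depend on $f$, and by acyclicity they have degree at most one in each variable. By Lemma~\ref{lem:cross},
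\[
h_e(a_v)=\sum_b\mu_{e,b}(\lambda)\,f_{a_v}(b).
\]
Thus a full node receives only linear functionals of its own share.

For each full $v$, fix $d$ internally disjoint paths from $s$ to $v$. Let $D_v(\lambda)$ be the determinant of the $d$ functionals on their last edges, acting on polynomials of degree less than $d$. To see that $D_v$ is a nonzero polynomial, set $\lambda_e=1$ on these paths and $\lambda_e=0$ elsewhere. Each partial node on a path then forwards what it receives along that path. The functional at the end of a path becomes evaluation at the label of its last internal full node, or at $b_e$ for its first edge $e$ if it has no such node. These $d$ points are distinct, so the functionals are independent.

The product $\prod_vD_v$ is therefore nonzero, with degree at most $d|\mathcal V|<|\F|$ in each variable. Fix $\lambda$ at which it does not vanish. In topological order, each full node now recovers its share, and each node can compute what it must send.
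\end{proof}

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Put $r=d-\ell-z$, and take $\F$ as in Claim~\ref{cl:relay}.

\subsection*{Encoding:}
The source draws $d$ independent uniform polynomials, one from $\Pi_d$ and $d-1$ from $\Pi_{d-z}$. The first is distributed by Claim~\ref{cl:relay}. We call this the \emph{outer run}.

Among the last edges of $d$ internally disjoint paths to a full node, at least $d-z$ come from $s$ or from distinct full nodes. This is all that the encoding of Theorem~\ref{thm:main} requires, with $d-z$ in place of $d$. We use it to distribute the other $d-1$ polynomials to the full nodes. Partial nodes receive nothing in these \emph{inner runs}. In total, no edge carries more than $d$ symbols.

\subsection*{Decoding:}
If $\ell=0$, there is no secrecy condition. The key is then the tuple of all the terminal's shares, which by Lemma~\ref{lem:mask} amounts to $d+(d-1)(d-z)=dr+z$ uniform symbols. (The inner runs are empty if $z=d$.)

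For $\ell\ge1$, a terminal evaluates its outer share at $d-\ell$ fixed non-labels, obtaining a vector $W$. It evaluates each inner share at $r+1$ fixed non-labels. Let $U$ list the first $r$ values from every inner run. Let $Y$ list the last value from each of the first $d-\ell\le d-1$ inner runs. The key is
\[
K_i=(U,\;Y+W).
\]

\subsection*{Key-Rate:}
In both cases the key has $(d-1)r+d-\ell=dr+z$ symbols. For $\ell\ge1$ its uniformity is shown next. The rate is thus $r+z/d$.

\subsection*{Security Proof:}
Let $\ell\ge1$, and let $\beta\in\mathcal B$ be disjoint from $\mathcal T_i$.

\emph{Case 1: $\beta$ contains a partial node.} Then $X_\beta$ is a function of the outer polynomial and the inner shares of the at most $\ell-1$ full nodes in $\beta$. Condition on these. The vector $W$ is fixed, and $(U,Y)$ is uniform by Lemma~\ref{lem:mask}, applied to each inner run with parameters $(d-z,\ell-1)$. Hence $K_i$ is uniform.

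\emph{Case 2: all nodes of $\beta$ are full.} Then $X_\beta$ is a function of their shares in all the runs. Condition on these shares. The runs remain independent. Lemma~\ref{lem:mask} with parameters $(d,\ell)$ shows that $W$ is uniform. With parameters $(d-z,\ell)$ it shows that $U$ is uniform, unless $r=0$, in which case $U$ is empty. Since $W$ is independent of $(U,Y)$, the key $K_i$ is again uniform.

In either case $K_i$ is uniform and independent of $X_\beta$.
\end{proof}

\begin{remark}[Comparison of rates]
Let $\hat d$ be the least vertex-connectivity from $s$ of any node. Under the hypotheses of Theorem~\ref{thm:partial}, the rate given in \cite[Theorem~2]{SL} is
\[
\frac{r+1}{d(d-\hat d)+1}.
\]
If a partial node exists, then $\hat d<d$, and this rate is at most $(r+1)/(d+1)$. For $z\ge1$ that is strictly less than our rate $(dr+z)/d$, and for $z=0$ it is at most $1\le r$. The term $r$ in our rate already follows from deleting the partial nodes, in the spirit of \cite[Remark~4.1]{SL}. The outer run contributes the additional $z/d$, which keeps the rate positive when $z=d-\ell$.

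If $\hat d=d$ and $z\ge1$, the displayed rate is at most $d-\ell$ and is covered by Theorem~\ref{thm:main}. The combination $\hat d=d$, $z=0$ must be excluded from the displayed formula, since it would give $d-\ell+1$, contrary to Lemma~\ref{lem:conv}.
\end{remark}

\end{document}
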